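\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tcut}{t_{\mathrm{cut}}}
\newcommand{\eps}{\varepsilon}
\def\id{\operatorname{id}}
\def\sgn{\operatorname{sgn}}
\def\const{\operatorname{const}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Optimality of periodic controls \\ in strictly convex \\ sub-Finsler problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study for how many periods a nonconstant periodic control can stay optimal in a left-invariant time-optimal problem on a free Carnot group. The control set is a strictly convex body with the origin in its interior.

In step 2 (any rank) and on the Cartan group, optimality is lost before the end of the second period. On each of these groups except the Heisenberg group the constant 2 is sharp: it is approached for $\ell^p$ balls as $p \to 1$.

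In rank 2 and step 4 the number of periods can exceed 2, but it has a bound independent of the control set.

On all other nonabelian free Carnot groups this number is unbounded for every control set with smooth boundary, in particular in the sub-Riemannian problem.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns left-invariant time-optimal problems on Carnot groups whose control set is a strictly convex body. Yu.~Sachkov~\cite{S1} proved that in step 2 and rank 3 every normal extremal control is constant or periodic, see also~\cite{S2}. He deduced from a theorem of E.~Hakavuori~\cite{hakavuori} that the nonconstant ones eventually lose optimality. That argument does not say when. We ask how many periods an optimal control can make, and whether this number has a bound that depends neither on the control nor on the control set.

We work on free-nilpotent groups. A control that is optimal on a quotient of such a group is optimal on the group itself, so our upper bounds hold on all Carnot groups of the same rank and step.

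We show that a uniform bound exists on a nonabelian free group exactly when the step is 2, or the rank is 2 and the step is at most 4. The best bound is 2 in step 2 with rank at least 3, and also on the Cartan group (rank 2, step 3). In rank 2 and step 4 it is finite and greater than 2; we do not find its value. On the remaining free groups there is no bound even for a single control set with smooth boundary. The upper bounds require neither smoothness nor symmetry of the control set, and they cover abnormal controls.

\section{Problem statement}\label{sec:problem}

Denote by $L = L^{(1)} \oplus \dots \oplus L^{(s)}$ the free-nilpotent Lie algebra of step $s \ge 2$ on generators $X_1, \dots, X_k$, $k \ge 2$, and by $G$ its simply connected Lie group. We identify $L^{(1)}$ with $\R^k$. Throughout the paper $U \subset \R^k$ is compact and strictly convex, and the origin is an interior point of $U$. The problem is
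\begin{equation}\label{prob}
\dot q = \sum_{i=1}^k u_i X_i, \quad u \in U, \qquad q(0) = \id, \quad q(t_1) = q_1, \qquad t_1 \to \min.
\end{equation}
Optimal controls exist~\cite{notes}. Let $\|\cdot\|$ be the Minkowski functional of $U$. Up to parametrization, \eqref{prob} is the problem of minimizing the length $\int \|u\|\,dt$. We call $q(t_1)$ the endpoint of the control, and write $\gamma(t) = \int_0^t u$ for the projection of the trajectory to $\R^k$. The iterated integrals of $u$ of order at most $s$ are polynomial functions of the endpoint. Every invertible linear map of $\R^k$ extends to an automorphism of $G$, so linear changes of coordinates are allowed. Homotheties extend to the dilations $\delta_r$.

The cut time of a control $u \colon \R \to U$ is
$$ \tcut(u) = \sup\{t \ge 0 \mid u|_{[0,t]} \text{ is optimal}\}. $$
If finite, this supremum is attained, since the optimal time is continuous in $q_1$. We study the numbers
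$$ N(k,s,U) = \sup_u \frac{\tcut(u)}{T(u)}, \qquad N(k,s) = \sup_U N(k,s,U), $$
where $u$ runs over nonconstant periodic normal extremal controls (see Sec.~\ref{sec:pmp}), and $T(u)$ is the least period.

For the Heisenberg group, the solution of H.~Busemann~\cite{busemann} and V.~Berestovskii~\cite{ber} gives $N(2,2) = 1$.

Several results are known for the Euclidean ball $U = B$. The work of O.~Myasnichenko~\cite{myasnich} and of A.~Montanari and D.~Morbidelli~\cite{MM1} gives $N(3,2,B) = \varphi_1/\pi \approx 1.43$, where $\varphi_1$ is the first positive root of $\tan \varphi = \varphi$. Upper bounds for periodic controls with $k = 4$, $s = 2$ are given in~\cite{MM2}. A.~Ardentov and E.~Hakavuori~\cite{AH} found the cut time on the Cartan group, and their estimates give $N(2,3,B) < 2$. A.~Bravo-Doddoli, E.~Le~Donne and N.~Paddeu~\cite{BLP} bounded the cut time by one period on metabelian groups, under additional conditions on the group or on the extremal.

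For the $\ell^\infty$ norm on the Cartan group, a bound on the number of smooth arcs needed for a minimizer was obtained in~\cite{ALDS}.

For a $T$-periodic control we put $v = \int_0^T u\,dt$. The mean value of a nonconstant control is not an extreme point of $U$. Thus, by strict convexity,
\begin{equation}\label{drift}
\|v\| < T \quad \text{if $u$ is nonconstant.}
\end{equation}
The following standard argument then shows that $\tcut(u) < \infty$.

\begin{lemma}\label{lem:finite}
Let $B \subset U \subset CB$ and $\theta < 1$. There is an integer $n = n(k,s,C,\theta)$ such that no $T$-periodic control with $\|v\| \le \theta T$ is optimal on $[0,nT]$.
\end{lemma}
\begin{proof}
After a dilation $T = 1$. Then $q(1) = \exp(v + Z_2 + \dots + Z_s)$, where $v$ and $Z_j \in L^{(j)}$ are bounded in terms of $k, s, C$. We have
$$ q(n) = \exp(nv)\,\delta_n(g_n), \qquad g_n = \exp(-v)\exp(v + Z_2/n + \dots + Z_s/n^{s-1}). $$
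As $n \to \infty$, $g_n \to \id$ uniformly, so $g_n$ is reached in time $o(1)$ by a control with values in $B$. Hence $q(n)$ is reached in time at most $n(\theta + o(1))$.
\end{proof}

\section{Pontryagin maximum principle}\label{sec:pmp}

Let $H(h) = \max_{u \in U} \langle h, u \rangle$ and $U^\circ = \{H \le 1\}$. Strict convexity of $U$ means that $H$ is $C^1$ outside the origin~\cite{schneider}. By the maximum principle~\cite{notes}, an optimal control admits a Lipschitz curve of nonzero covectors $\lambda_t \in T^*_{q(t)}G$ such that
\begin{equation}\label{pmp}
\frac{d}{dt}\langle \lambda_t, Y \rangle = \sum_{i} u_i \langle \lambda_t, [X_i, Y] \rangle, \quad Y \in L, \qquad \langle h, u \rangle = H(h) \equiv \const,
\end{equation}
where $h_i = \langle \lambda_t, X_i \rangle$. In the abnormal case $h \equiv 0$. In the normal case we take $H(h) \equiv 1$; then $u = \nabla H(h)$ is continuous. Put $h_{ij} = \langle \lambda_t, [X_i,X_j] \rangle$.

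If $s = 2$, the skew-symmetric matrix $M = (h_{ij})$ is constant, and
\begin{equation}\label{step2}
\dot h = -Mu.
\end{equation}

If $k = 2$ and $s \le 4$, integration of \eqref{pmp} gives $h_{12}(t) = \kappa(\gamma(t))$. Here $\kappa$ is a polynomial of degree at most $s-2$, whose derivatives at the origin are the components of $\lambda_0$ on $[L,L]$. With $J$ the rotation by $\pi/2$, we get
\begin{equation}\label{rank2}
\dot h = \kappa(\gamma)\,Ju.
\end{equation}

\begin{lemma}\label{lem:normal}
An optimal control with values in a line through the origin is constant. If $(k,s)$ is $(2,2)$, $(3,2)$ or $(2,3)$, then a nonconstant optimal control is not abnormal, hence it is normal and continuous.
\end{lemma}
\begin{proof}
If the values lie in such a line, the endpoint is $\exp \gamma(t_1)$. It is reached in time $\|\gamma(t_1)\|$, and the first claim follows as in \eqref{drift}. For an abnormal control in the listed cases, either $Mu \equiv 0$ with $M \ne 0$, or $\kappa(\gamma) \equiv 0$ with $\kappa \ne 0$ affine. In both cases the values of $u$ lie in a line through the origin.
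\end{proof}

\begin{lemma}\label{lem:lift}
Let $k \le \tilde k$, $s \le \tilde s$, and let $U$ be the image of $\tilde U$ under the coordinate projection $\R^{\tilde k} \to \R^k$. Then $N(k,s,U) \le N(\tilde k,\tilde s,\tilde U)$.
\end{lemma}
\begin{proof}
Let $u$ be a normal extremal control on $G$. By strict convexity there is only one point $\tilde u(t) \in \tilde U$ over $u(t) \in \partial U$, so $\tilde u$ and $u$ have the same periods. The pull-back of $\lambda_t$ under the homomorphism $\tilde G \to G$ shows that $\tilde u$ is a normal extremal control. Competitors of $\tilde u$ project to competitors of $u$, so $\tcut(\tilde u) \ge \tcut(u)$.
\end{proof}

\section{Cut time in the case $s = 2$}

\begin{theorem}\label{th:step2}
Let $s = 2$, $k \ge 2$. Then $\tcut(u) < 2T$ for every nonconstant $T$-periodic control $u$.
\end{theorem}
\begin{proof}
Write $q(T) = \exp(v + Z)$, $Z \in L^{(2)}$. Then
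$$ q(2T) = \exp(2v + 2Z) = \exp\big((2 - \sqrt 2)v\big)\,\delta_{\sqrt 2}(q(T)). $$
This point is reached in time $(2 - \sqrt 2)\|v\| + \sqrt 2\,T$, which is less than $2T$ by~\eqref{drift}.
\end{proof}

Now let $k = 3$. We use the following result of \cite[Th.~2 and its proof]{S1}. Along a normal extremal with nonconstant control, $h(t)$ runs periodically, with nonzero velocity, around the boundary of the two-dimensional convex set
$$ K = U^\circ \cap (h(0) + \operatorname{Im} M). $$
For $k = 2$ the same holds with $K = U^\circ$. If $T$ is a period of $u$, then $h(t+T) - h(t) = -Mv$, and this vanishes because $h$ is bounded. So the least period of $u$ is the time of one turn of $h$.

\begin{theorem}\label{th:rank3}
Let $s = 2$, $k \le 3$, and let $u$ be a nonconstant normal extremal control with least period $T$. Then
$$ T \le \tcut(u) < 2T. $$
If $v = 0$, which is always so for $k = 2$, then $\tcut(u) = T$.
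\end{theorem}
\begin{proof}
We reduce the lower bound to Busemann's isoperimetric problem. Equip the plane $\operatorname{Im} M$ with the area form $\Omega(M\xi, M\xi') = \langle \xi, M\xi' \rangle$, and fix a relative interior point $h^*$ of $K$. For a closed Lipschitz curve $g$ in the plane of $K$ put
$$ l(g) = \int \max_{\eta \in K} \Omega(\eta - h^*, \dot g)\,dt. $$
If $g$ has signed area $A > 0$, then $l(g)^2 \ge 4A|K|$. For convex curves this is Minkowski's inequality~\cite{busemann, schneider}. The general case follows by polygonal approximation, since ordering the edges by direction preserves $l$ and does not decrease the signed area.

Let $w \colon [0,\tau] \to U$ have endpoint $q(T)$, and put $g(t) = h(0) - M\int_0^t w$. This curve is closed, and its signed area is determined by the endpoint. Moreover, $\Omega(\eta - h^*, \dot g) = \langle \eta - h^*, w \rangle$ for $\eta \in K$.

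For $w = u$ we have $g = h$, and the maximum over $\eta$ is positive and is attained at $\eta = h(t)$. Hence the signed area is $|K|$, and $T - \langle h^*, v \rangle = l(h) = 2|K|$. For arbitrary $w$, since $K \subset U^\circ$,
$$ \tau \ge \int_0^\tau \max_{\eta \in K} \langle \eta, w \rangle\,dt = \langle h^*, v \rangle + l(g) \ge \langle h^*, v \rangle + 2|K| = T. $$

Let $v = 0$. Then $q(T)$ is central, so it is the endpoint of $u|_{[t_0,t_0+T]}$ for every $t_0$. Choose $t_0$ with $u(t_0) \ne u(0)$. For $t_1 > T$, replace the first period of $u|_{[0,t_1]}$ by $u|_{[t_0,t_0+T]}$. The new control has the same duration and endpoint, and it jumps at time $T$. By Lemma~\ref{lem:normal} it is not optimal.
\end{proof}

\section{Cut time in the case $k = 2$, $s = 3$}\label{sec:cartan}

The preparations in this section apply to $k = 2$ and $s \in \{3,4\}$. Write $\gamma = (x,y)$. Then $x$, $y$ and the integrals
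$$ z_{ij} = \int x^i y^j\,dx, \qquad j \ge 1, \quad i + j \le s-1, $$
are global coordinates of the endpoint. Indeed, the fields $\partial_x + \sum x^i y^j \partial_{z_{ij}}$ and $\partial_y$ generate a transitive nilpotent Lie algebra of step $s$ on $\R^{\dim L}$.

\begin{lemma}\label{lem:height}
Let $k = 2$, $s \in \{3,4\}$, and let a nonconstant $T$-periodic control $u$ be optimal on $[0,2T]$. If $s = 4$, assume that $v \ne 0$. Then $u|_{[0,2T]}$ is not abnormal, and in suitable linear coordinates $y(t)$ is a nonconstant $T$-periodic $C^1$ function with finitely many critical values.
\end{lemma}
\begin{proof}
Take an extremal on $[0,2T]$, and consider the affine function $r = \kappa(\cdot + v) - \kappa$.

For $s = 3$ the extremal is normal by Lemma~\ref{lem:normal}. Suppose that $s = 4$ and it is abnormal. Then $\kappa \ne 0$, and both $\kappa$ and $r$ vanish on $\gamma([0,T])$. If $r \ne 0$, this curve lies in a line. If $r = 0$, the zero set of $\kappa$ consists of finitely many lines parallel to $v$, with the same conclusion. This contradicts Lemma~\ref{lem:normal}. So the extremal is normal and $u$ is continuous.

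We claim that $r = 0$. For $t \in [0,T]$ put $g(t) = h(t+T) - h(t)$. By \eqref{pmp} and \eqref{rank2},
$$ \langle g, u \rangle = 0, \qquad \dot g = r(\gamma)\,Ju. $$
On an interval where $g \ne 0$ we get $\dot g \parallel g$. There the direction of $g$ is constant, and hence so is $u$. Therefore $g$ vanishes on the set $S \subset [0,T]$ of points near which $u$ is not constant. By continuity of $u$, the set $S$ has no isolated points, and $u(S) = u([0,T])$ spans $\R^2$. Differentiating along $S$, we obtain first $r(\gamma) = 0$ and then $\langle \nabla r, u \rangle = 0$ on $S$. The claim follows.

Thus there are linear coordinates in which $v$ is horizontal and $\kappa = \kappa(y)$; if $v = 0$, this holds because $\kappa$ is affine. The function $y(t)$ is $T$-periodic, and it is nonconstant by Lemma~\ref{lem:normal}. Since $u$ is nonconstant, $\kappa \ne 0$. By \eqref{rank2}, $h_1 = F(y)$ for a nonconstant polynomial $F$. Whenever $\dot y = 0$, the control is one of the two horizontal vectors in $\partial U$, and the equality $\langle h, u \rangle = 1$ leaves two possible values for $F(y)$.
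\end{proof}

In the situation of the lemma, let $t^+$ be a maximum point of $y$. Choose $\delta > 0$ so small that $[y_{\max} - \delta, y_{\max})$ contains no critical values. Let $[\alpha_1, \beta_1]$ be the component of $\{y \ge y_{\max} - \delta\}$ containing $t^+$; its length is less than $T$. On this segment $y$ strictly increases, possibly stays constant, and then strictly decreases. Also $\dot y(\alpha_1) > 0 > \dot y(\beta_1)$, so
\begin{equation}\label{corner}
u(\alpha_1) \ne u(\beta_1).
\end{equation}
There is a continuous nested family of segments $[\alpha_\sigma, \beta_\sigma]$, $\sigma \in [0,1]$, with $\alpha_0 = \beta_0 = t^+$ and $y(\alpha_\sigma) = y(\beta_\sigma)$. It splits a period into two pieces with horizontal displacements,
$$ a_\sigma = u|_{[\alpha_\sigma, \beta_\sigma]}, \qquad b_\sigma = u|_{[\beta_\sigma, \alpha_\sigma + T]}. $$
We write concatenation of controls as a product.

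Suppose that a block $a_\sigma b_\sigma$ starting at abscissa $x_0$ is replaced by $b_\sigma a_\sigma$. Both arcs of $\gamma$ are translated horizontally, so the final values of $x$, $y$, $z_{0j}$ are preserved. Expanding $(x_0 + x)^i$, we see that the other coordinates (only $z_{11}$ if $s = 3$) change by
\begin{equation}\label{swap}
\Delta z_{11} = \phi_\sigma, \qquad \Delta z_{12} = \phi'_\sigma, \qquad \Delta z_{21} = \phi''_\sigma + 2x_0\phi_\sigma.
\end{equation}
Here $\phi_\sigma, \phi'_\sigma, \phi''_\sigma$ do not depend on $x_0$, are continuous in $\sigma$, and vanish at $\sigma = 0$. The inverse replacement gives the opposite changes.

\begin{theorem}\label{th:cartan}
Let $k = 2$, $s = 3$. Then $\tcut(u) < 2T$ for every nonconstant $T$-periodic control $u$.
\end{theorem}
\begin{proof}
Suppose that $u$ is optimal on $[0,2T]$. If $y(0) = y_{\max}$, take $t^+ = 0$; otherwise take $\delta < y_{\max} - y(0)$. In both cases there are integers $i, j$ such that $[\alpha_1, t^+] + iT$ and $[t^+, \beta_1] + jT$ lie in $[0,T]$. So $u|_{[0,2T]}$ contains a block $a_\sigma b_\sigma$ starting at time $\alpha_\sigma + iT$, and a block $b_\sigma a_\sigma$ starting at time $\beta_\sigma + jT$.

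For $\sigma \in [0,1]$, define the move with parameter $\sigma$ as carrying $a_\sigma$ to the end of the first block. Define the move with parameter $-\sigma$ as carrying $a_\sigma$ to the beginning of the second block. The carried piece and the insertion point lie in the zone $y \ge y_{\max} - \delta$. In the same way define moves with parameter $\sigma' \in [-1,1]$ near the minimum of $y$. For small $\delta$ the two zones are disjoint, so the moves can be made together.

We obtain controls $u_{\sigma,\sigma'}$ on $[0,2T]$, which depend continuously in $L^1$ on $(\sigma,\sigma') \in [-1,1]^2$. Their endpoints differ from $q(2T)$ only in the coordinate $z_{11}$, by a continuous function $\Phi(\sigma,\sigma')$. By \eqref{swap}, $\Phi(-1,0) = -\Phi(1,0)$. Hence $\Phi$ vanishes at a boundary point of the square, and the corresponding control is optimal.

At this point one of the parameters is $\pm 1$. Its block has length $T$, so at least one end of the block is interior to $[0,2T]$. At that end the new control jumps, by \eqref{corner}. This contradicts Lemma~\ref{lem:normal}.
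\end{proof}

\begin{corollary}
On a Carnot group of step $2$, or of rank $2$ and step $3$, an optimal control with strictly convex $U$ never repeats a nonconstant piece twice in succession.
\end{corollary}
\begin{proof}
Extend the piece periodically and apply Th.~\ref{th:step2} or Th.~\ref{th:cartan}.
\end{proof}

\section{Sharpness of the constant 2}

Call a control $w$ \emph{positive} if $w_i \ge 0$ and $\sum w_i = 1$. Call it \emph{rigid} if no other positive control has the same endpoint. We write $e_i^t$ for the control equal to the basis vector $e_i$ during time $t$.

For $k = 3$, $s = 2$ the set attainable by positive controls was described by H.~Abels and E.~Vinberg~\cite{AV} and by A.~Podobryaev~\cite{podobryaev}, and the first control below is suggested by that description. We prove directly the uniqueness that we need.

\begin{lemma}\label{lem:rigid}
Let $1/2 < \alpha < 1$ and $0 < \beta < (1-\alpha)^2/108$. The following controls are rigid:
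\begin{enumerate}
\item $e_1^\alpha\, e_2^1\, e_3^1\, e_1^1\, e_2^\beta$ for $k = 3$, $s = 2$,
\item $e_1^\alpha\, e_2^1\, e_1^1\, e_2^\beta$ for $k = 2$, $s = 3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a positive control with the same endpoint. The plane curve $(\xi,\eta) = (1 + \alpha - \gamma_1, \gamma_2)$ goes monotonically from $(1+\alpha, 0)$ to $(0, 1+\beta)$. Let $D$ be the closed set of points of the quadrant that are coordinatewise below some point of the curve. Its area is determined by the endpoint and equals 1.

Put $c = (1,1)$ and $R = [0,1]^2$. If $c \in D$, then $D \supset R$ and $D \setminus R$ has zero area. In this case the curve is the staircase through $(1,0)$, $c$, $(0,1)$, as for the given control.

1. The measure $d\gamma_3$ has mass 1, and $\int (\xi,\eta)\,d\gamma_3 = c$. So $c$ lies in the convex hull of the curve. The curve is connected, so by Fenchel's refinement of Carath\'eodory's theorem $c$ lies on a chord.

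Suppose that $c \notin D$. Then the ends of the chord have the form $(1-\sigma, 1+m\sigma)$ and $(1+\tau, 1-m\tau)$, with $\sigma, \tau, m > 0$, $\tau \le \alpha$, $m\sigma \le \beta$. The union of the two rectangles below them lies in $D$ and has area
$$ 1 + m\sigma(1-\sigma) + \tau(1-m\tau) - m\sigma\tau. $$
The second and third terms are nonnegative. If $1 - \sigma > \tau$, the second exceeds $m\sigma\tau$. Otherwise $\sigma \ge 1-\alpha$, so $m\sigma + m\tau \le \beta/(1-\alpha) < 1$, and the third exceeds $m\sigma\tau$. In both cases $|D| > 1$, a contradiction.

So the curve is the staircase. On it $\xi + \eta \le 2$, with equality only at $c$. Hence $d\gamma_3$ is concentrated at $c$, and the control is the given one.

2. Now $D$ and $R$ have the same area and the same first moments. Call a subset $S$ of the quadrant a lower set if it is the subgraph of a nonincreasing function $\phi$. If a lower set lies in $[0,l] \times [0,l']$, its centroid is coordinatewise at most $(l/2, l'/2)$. If it lies in $[0,l]^2$, then also
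\begin{equation}\label{lower}
2\int_S (\xi + \eta) \le |S|\,\big(l + \sqrt{|S|}\big).
\end{equation}
Indeed, integrating $(\phi(\xi) - \phi(\xi'))^2 \le l\,(\phi(\xi) - \phi(\xi'))$ over $0 \le \xi < \xi' \le l$ gives $\int \phi^2 + 2\int \xi\phi \le l|S| + |S|^2/l$, and $|S| \le l^2$.

Suppose that $c \notin D$. The curve contains points $(1,b)$ and $(a,1)$ with $a, b < 1$. Consider
\begin{gather*}
D_1 = D \cap \{\xi > 1\} \subset [1,1+\alpha] \times [0,b], \\
D_2 = D \cap \{\eta > 1\} \subset [0,a] \times [1,1+\beta], \\
E = R \setminus D \subset [a,1] \times [b,1],
\end{gather*}
with areas $m_1$, $m_2$, $m$. Then $m = m_1 + m_2 > 0$, and $D_1 \cup D_2$ has the same first moments as $E$. Up to null sets, $D_1 - (1,0)$, $D_2 - (0,1)$ and $c - E$ are lower sets.

Comparing the $\xi$-moments, we get $3m_1 + am_2 \ge (1+a)m$, whence $m_2 \le 2m_1$. Similarly $m_1 \le 2m_2$. Thus $m_1, m_2 \ge m/3$ and $m \le 3\beta$.

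Next compare the integrals of $\xi + \eta$. Apply \eqref{lower} to the three lower sets, with $l_1 = \max(\alpha,b)$, $l_2 = \max(a,\beta)$, $l_0 = 1 - \min(a,b)$ respectively. This gives
$$ m_1(1-l_1) + m_2(1-l_2) + m(1-l_0) \le 2m^{3/2}. $$
Consequently,
$$ (1-l_1) + (1-l_2) + 3\min(a,b) \le 6\sqrt{3\beta} < 1-\alpha. $$
But $1 - l_1 + b \ge 1-\alpha$ and $1 - l_2 + a \ge 1-\beta > 1-\alpha$, a contradiction.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $s = 2$, $k \ge 3$, or $s = 3$, $k = 2$. If $U_p$ is the unit $\ell^p$ ball, then $N(k,s,U_p) \to 2$ as $p \to 1$.
\end{theorem}
\begin{proof}
By Th.~\ref{th:step2} and Th.~\ref{th:cartan} we only need a lower bound. By Lemma~\ref{lem:lift} we can assume that $k = 3$ if $s = 2$. Positive diagonal maps preserve rigidity, so for $0 < \eps < \alpha$ the control
$$ w = e_1^\alpha\, e_2^\eps\, e_3^\eps\, e_1^1\, e_2^{\eps\beta} $$
is rigid (omit $e_3^\eps$ if $k = 2$). Its duration $\tau$ lies between $1+\alpha$ and $1+\alpha+3\eps$.

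For $1 < p < 2$ let $u^p \colon [0,t_p] \to U_p$ be an optimal control with the same endpoint as $w$. Then $t_p \le \tau \le k^{1-1/p}t_p$, so $t_p \to \tau$. Extend $u^p$ by zero to $[0,\tau]$. Any weak limit as $p \to 1$ takes values in the $\ell^1$ ball and has the same endpoint as $w$. Hence it is positive, and equals $w$. Since $|u^p| \le 1 = |w|$, the convergence is strong in $L^2$. From any sequence $p \to 1$ we extract a subsequence that converges almost everywhere.

Choose points of convergence $\theta_1 < \theta_2 < \theta_3 < \theta_4$ inside the successive arcs of $w$ with values $e_1, e_2, e_1, e_2$, so that $\theta_4 - \theta_1 < 1 + 4\eps$. For $p$ close to 1 the control $u^p$ is nonconstant, hence normal, and $u^p_i = \sgn(h_i)|h_i|^{1/(p-1)}$. Therefore $h_1 - h_2$ has signs $+,-,+,-$ at these four points. Extend the extremal to $\R$. We claim that its control is periodic, with least period $T \le \theta_4 - \theta_1$.

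1. Let $s = 2$. Then $h(t)$ runs around a closed convex plane curve, on which the set $\{h_1 > h_2\}$ is connected. So this pattern of signs cannot occur within less than one turn.

2. Let $s = 3$. The affine functions $\kappa$ in \eqref{rank2} stay bounded as $p \to 1$. Otherwise we could divide the integrated equation by the norm of $\kappa$ and pass to the limit, obtaining a nonzero affine function that vanishes on the trajectory of $w$. So the curves $h(t)$, $t \in [0,t_p]$, are uniformly Lipschitz.

Let $h^*$ be the point with $h^*_1 = h^*_2 > 0$ and $H(h^*) = 1$. For $p$ close to 1 the curve $h|_{[0,t_p]}$ avoids $-h^*$. Otherwise both components of $u^p$ would be negative on an interval of length bounded below, contrary to $u^p \to w$. Hence there are $t' \in (\theta_1,\theta_2)$ and $t'' \in (\theta_3,\theta_4)$ at which $h = h^*$ and
$$ \dot h_1 - \dot h_2 = -h_{12}(u^p_1 + u^p_2) \le 0. $$
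So $h_{12} \ge 0$ at both times. The pair $(h,h_{12})$ satisfies the generalized pendulum equation (cf.~\cite{lok})
$$ \dot h = h_{12}\,J\nabla H(h), \qquad \dot h_{12} = \langle \nabla\kappa, \nabla H(h) \rangle. $$
Its first integral $h_{12}^2/2 - \langle J\nabla\kappa, h \rangle$ gives $h_{12}(t') = h_{12}(t'')$. The system is autonomous, and its right-hand side is $C^1$ because $p < 2$. Hence $t'' - t'$ is a period, and the claim is proved.

Thus $\liminf_{p \to 1} N(k,s,U_p) \ge (1+\alpha)/(1+4\eps)$. Let $\alpha \to 1$ and $\eps \to 0$.
\end{proof}

\section{Cut time in the case $k = 2$, $s = 4$}

\begin{theorem}\label{th:step4}
Let $k = 2$, $s = 4$. There is a number $n$, independent of $U$, such that $\tcut(u) < nT$ for every nonconstant $T$-periodic control $u$.
\end{theorem}
\begin{proof}
First we normalize $U$. For an interior point $\eta$ of $U^\circ$, replace $\|u\|$ by $\|u\| - \langle \eta, u \rangle$. This preserves strict convexity, and changes the lengths of all curves with given endpoints by the same amount. So minimizers are only reparametrized, and the number of full periods is preserved. The polar set becomes $U^\circ - \eta$. By John's theorem, after such a replacement and a linear change of coordinates we have $B \subset U \subset 2B$.

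If $\|v\| \le T/2$, apply Lemma~\ref{lem:finite}. Let $\|v\| > T/2$, and suppose that $u$ is optimal on $[0,10T]$. We use Lemma~\ref{lem:height} and the notation after it, with $v = (l,0)$, $l > 0$, and $t^+ \in [3T,4T)$. Let $l_\sigma$ and $l - l_\sigma$ be the horizontal displacements of $a_\sigma$ and $b_\sigma$. Both are less than $2l$, since $2\|v\| > T$. Hence $l + l_\sigma > 0$ and $2l - l_\sigma > 0$.

For $\sigma, \sigma' \in [0,1]$ make the replacements
\begin{align*}
(a_\sigma b_\sigma)\,a_\sigma\,(b_\sigma a_\sigma) &\to (b_\sigma a_\sigma)\,a_\sigma\,(a_\sigma b_\sigma) && \text{on } [\alpha_\sigma, \beta_\sigma + 2T], \\
(b_{\sigma'} a_{\sigma'})\,b_{\sigma'}\,(a_{\sigma'} b_{\sigma'}) &\to (a_{\sigma'} b_{\sigma'})\,b_{\sigma'}\,(b_{\sigma'} a_{\sigma'}) && \text{on } [\beta_{\sigma'} + 3T, \alpha_{\sigma'} + 6T].
\end{align*}
(They are instances of the law $xyzyx = yxzxy$ of step 2 groups~\cite{NT}.) The two segments are disjoint and lie in $[2T,10T]$. By \eqref{swap}, only the coordinate $z_{21}$ of the endpoint changes, namely by
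$$ -2(l + l_\sigma)\,\phi_\sigma + 2(2l - l_{\sigma'})\,\phi_{\sigma'}. $$
The product of the values of this function at $(1,0)$ and $(0,1)$ is nonpositive. So it vanishes at a point with $\max(\sigma,\sigma') = 1$.

The corresponding control is optimal. It agrees with $u$ on $[0,2T]$, so it is not abnormal, and hence it is continuous. But it contains $a_1a_1$ or $b_1b_1$, which contradicts \eqref{corner}.
\end{proof}

\begin{theorem}\label{th:step4low}
Let $\|u\| = \max(|u_1|,|u_2|) + \eps\sqrt{u_1^2 + u_2^2}$. Then $N(2,4,U) > 2$ for all sufficiently small $\eps > 0$.
\end{theorem}
\begin{proof}
Below, $c$ and $C$ are positive constants independent of $\eps$.

1. \emph{The extremal.} Put $\Lambda(z) = \|(1,z)\|$, and let $\zeta$ be the inverse of the subdifferential $\partial\Lambda$ on $[-1,1]$. The function $\zeta$ is odd, nondecreasing and Lipschitz, and $\zeta(\psi) = \sgn\psi$ for $\eps \le |\psi| \le 1$. Define $f(x)$, $\psi(x)$ by
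$$ f' = \zeta(\psi), \quad \psi' = -f, \qquad f(0) = 1, \quad \psi(0) = 0. $$
We have $f^2/2 + \int_0^\psi \zeta \equiv 1/2$. So the solution is periodic, $|f| \le 1$, $|\psi| \le 1/2 + \eps$, and $|\psi'| \ge 1/2$ where $|\psi| \le 1/4$. As $\eps \to 0$, the period $\Theta$ tends to 4, and $f$ tends to the zigzag $f_0$ with vertices $(2j,(-1)^j)$.

The covector $h = (\Lambda(f') - \psi f', \psi)$ is a subgradient of the norm at $(1,f')$, and $h' = (ff', -f)$. This is \eqref{rank2} with $\kappa = -y$. So the graph of $f$, up to translation, is the projection of a normal extremal with nonconstant periodic control. We show that it is a minimizer over $[0, 2\Theta + \eps]$.

2. \emph{Competitors.} Suppose that for a sequence $\eps \to 0$ there is a shorter curve $\gamma = (x,y)$ with the same ends and the same integrals $z_{ij}$. Parametrize it so that $\max(|\dot x|,|\dot y|) = 1$. Comparison of lengths gives $\int (1 - \dot x)\,dt \le C\eps$, so $|x(t) - t| \le C\eps$.

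Along any limit of these curves $x+y$ and $x-y$ are nondecreasing, and
$$ \int (x+y-1)(x+y-5)^2\,d(x-y) = 0, $$
as for the graph of $f_0$ over $[0,8]$. So $x-y$ increases only on the lines $x+y = 1$ and $x+y = 5$. The two increments are determined by the ends and by $z_{01}$. Hence the limit is the graph of $f_0$, and $\eta(t) = y(t) - f(x(t))$ tends to zero uniformly. The function $\eta$ vanishes at the ends, but not identically. Put $m = \int |\dot\eta|\,dt \ge \max|\eta| > 0$.

3. \emph{An estimate.} Consider
$$ e = \|\dot\gamma\| - \langle h(x), \dot\gamma \rangle = \|\dot\gamma\| - \Lambda(f'(x))\,\dot x - \psi(x)\,\dot\eta \ge 0. $$
Integrating by parts and using the equality of the integrals $\int y^2dx$, we get
\begin{equation}\label{excess}
E := \int e\,dt \le -\int f\eta\,dx = \frac12\int \eta^2dx \le \frac12\int \eta^2dt.
\end{equation}
The Euclidean term of the norm gives $e \ge c\eps\dot\eta^2$. If $|\psi| \ge 2\eps$, then $\psi \pm |\psi|/2$ also belong to $\partial\Lambda(f')$, so $e \ge |\psi||\dot\eta|/2$.

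Let $r = \max(2\eps, \sqrt E)$. The integral of $|\dot\eta|$ over the set $\{|\psi(x(t))| \ge r\}$ is at most $2E/r \le 2\sqrt E$. The complementary set has measure at most $Cr$, and the integral over it is at most $C\sqrt E$. To see this, use $|\dot\eta| \le 2$ if $r = \sqrt E$, and use $e \ge c\eps\dot\eta^2$ with the Cauchy--Schwarz inequality if $r = 2\eps$. Hence
\begin{equation}\label{nondeg}
m^2 \le CE \le C\int \eta^2dt.
\end{equation}

4. \emph{The limit.} By \eqref{excess}, $E = o(m)$. On compact subsets of $(2j,2j+2)$ the function $|\psi(x(t))|$ stays away from zero, so the variation of $\eta/m$ there tends to zero. A subsequence of $\eta/m$ therefore converges boundedly to constants $c_j$ on $(2j,2j+2)$, $j = 0,\dots,3$. By \eqref{nondeg} they are not all zero.

For any cubic polynomial $F$ we have $\int \big(F(x,f+\eta) - F(x,f)\big)\,dx = 0$. Dividing by $m$ and passing to the limit, we obtain
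$$ \sum_{j=0}^3 c_j \int_{2j}^{2j+2} F_y(x,f_0(x))\,dx = 0. $$
The choices $F_y = 1, x, x^2$ make $(c_j)$ proportional to $(1,-3,3,-1)$. The choice $F_y = xy$ gives $\sum (-1)^jc_j = 0$. So all $c_j$ vanish, a contradiction.
\end{proof}

\section{General free-nilpotent Lie groups}

The remaining groups contain a different mechanism. By the Cauchy--Schwarz inequality, uniform motion along a circle centered at the origin minimizes $\int |\dot y|^2$ for given $\int \det(y,\dot y)$ and $\int |y|^2$, however many turns it makes. For curves in $\R^3$ close to a line, the integral $\int |y|^2$ becomes a coordinate of the endpoint in step 3. An analogous integral for plane curves appears in step 5.

\begin{theorem}\label{th:unbounded}
Let $k \ge 3$, $s \ge 3$, or $k = 2$, $s \ge 5$. Suppose that $\partial U$ is $C^\infty$-smooth near a point at which its Gaussian curvature is positive. Then $N(k,s,U) = \infty$.
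\end{theorem}
\begin{proof}
Near this point $\mathcal L = \|\cdot\|^2/2$ is smooth and has positive definite Hessian. Choose linear coordinates in which the point is $e_1$ and the Hessian at $e_1$ is the identity. Then $\nabla\mathcal L(e_1) = e_1$ by homogeneity. These properties of $\mathcal L$ are equivalent to the same properties of its Legendre transform $H^2/2$, and the latter pass to coordinate subspaces containing $e_1$. So by Lemma~\ref{lem:lift} it suffices to treat $(k,s) = (3,3)$ and $(2,5)$.

Write $w = (w_1,w') \in \R \times \R^{k-1}$. For $\mu \in (0,1)$ consider the following system with state $(y,z) \in \R^2 \times \R$:
\begin{align*}
&\dot y = (w_2, w_3), && Ay = (-y_2,y_1) && \text{if } k = 3, \\
&\dot y = (w_2, y_1w_1), && Ay = -y_2 && \text{if } k = 2,
\end{align*}
$$ \dot z = \Big(1 - \frac\mu2|Ay|^2\Big)w_1 + \langle Ay, w' \rangle. $$
For a fixed initial state, $y$ and $z$ are affine combinations of iterated integrals of $w$ of order at most $s$. So this system is the image of the system on $G$ under a polynomial map. Fix $\tau > 0$.

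1. \emph{Choice of $\mu$.} For $y(0) = 0$, the quadratic term of $z(\tau)$ at $w = e_1 + d$ is
$$ Q(d) = \int_0^\tau \Big(\langle Vd', d' \rangle - \frac\mu2|Vd'|^2\Big)\,dt, $$
where $Vd'(t) = A\int_0^t d'$ if $k = 3$, and $Vd'(t) = -\int_0^t (t-r)\,d'(r)\,dr$ if $k = 2$. Hence
$$ \|d\|_{L^2}^2 - 2Q(d) = \|d_1\|_{L^2}^2 + \|d' - Vd'\|_{L^2}^2 - (1-\mu)\|Vd'\|_{L^2}^2. $$
Since $V$ is a Volterra operator, $I - V$ is invertible. So we can fix $\mu$ close to 1 and $\theta \in (0,1)$ such that
\begin{equation}\label{coercive}
2Q(d) \le \theta\|d\|_{L^2}^2 \quad \text{for all } d.
\end{equation}

2. \emph{Periodic extremals.} For $\psi \in \R^2$ define $h(y,\psi) \in \R^k$ by the identity $\langle h, w \rangle = \langle \psi, \dot y \rangle + \dot z$. The Hamiltonian $H(h(y,\psi))^2/2$ has an equilibrium at $y = \psi = 0$. Its quadratic part is
$$ \tfrac12|\psi + Ay|^2 - \tfrac\mu2|y|^2 \quad (k = 3), \qquad \tfrac12(\psi_1 - y_2)^2 + \psi_2y_1 - \tfrac\mu2y_2^2 \quad (k = 2). $$
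The linearized equations reduce to $\ddot y = 2A\dot y + \mu y$ and to $y_2^{(4)} + 2\ddot y_2 + \mu y_2 = 0$ respectively. The eigenvalues are $\pm i\omega_+$, $\pm i\omega_-$, where $\omega_\pm = 1 \pm \sqrt{1-\mu}$ in the first case and $\omega_\pm^2 = 1 \pm \sqrt{1-\mu}$ in the second. Since $0 < \omega_-/\omega_+ < 1$, the Lyapunov center theorem~\cite{MHO} applies. It gives a sequence of nonconstant periodic solutions that tend to the equilibrium, with periods tending to $2\pi/\omega_+ < 2\pi$. All limits below refer to this sequence.

The corresponding controls $u = \nabla(H^2/2)(h)$ tend uniformly to $e_1$. They satisfy $h = \nabla\mathcal L(u)$ and have constant speed $\|u\| = H(h) = \rho \to 1$. They are nonconstant, because for constant $u$ all solutions of Hamilton's equations are polynomial in $t$. Pulling back the covector $(\psi,1)$ to $G$, we see that $u(t/\rho)/\rho$ is a normal extremal control.

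3. \emph{Optimality.} Suppose that, along a subsequence, $u|_{[0,\tau]}$ does not minimize length. Let $w$ be a control on $[0,\tau]$ with the same endpoint and constant speed less than $\rho$. Then $w_1 \le \|w\| < \rho$ and $\int w_1 = \int u_1 \to \tau$. Since $e_1$ is the only point of $U$ with first coordinate 1, it follows that $w \to e_1$ in measure. So $d = w - u$ is uniformly bounded and tends to zero in $L^2$.

Consider the functional $\Psi(w) = \langle \psi(\tau), y_w(\tau) \rangle + z_w(\tau)$, where $\psi(\tau)$ and the initial state are taken from the periodic solution. It depends only on the endpoint, so $\Psi(w) = \Psi(u)$. By the adjoint equation, $D\Psi(u)d = \int \langle h, d \rangle\,dt$. Further, $\Psi$ is a finite combination of iterated integrals, whose coefficients converge to those for $y(0) = \psi(\tau) = 0$. Taylor's formula gives
$$ \int_0^\tau \langle h, d \rangle\,dt = -Q(d) + o(\|d\|_{L^2}^2). $$
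Putting $e = \mathcal L(w) - \mathcal L(u) - \langle h, d \rangle$, we obtain
\begin{equation}\label{final}
0 > \int_0^\tau \big(\mathcal L(w) - \mathcal L(u)\big)\,dt = \int_0^\tau e\,dt - Q(d) + o(\|d\|_{L^2}^2).
\end{equation}

Take $\theta' \in (\theta,1)$, and $\delta > 0$ such that the Hessian of $\mathcal L$ is at least $\theta'$ within distance $2\delta$ of $e_1$. Far enough in the sequence, $2e \ge \theta'|d|^2$ where $|d| \le \delta$. Where $|d| > \delta$, convexity gives $2e \ge \theta'\delta|d| \ge c|d|^2$ with a fixed $c > 0$. Split $d = d^0 + d^1$ according to these two sets. Then $\|d^1\|_{L^1} \le \|d\|_{L^2}^2/\delta$. The form $Q$ has a bounded kernel, so $Q(d) = Q(d^0) + O(\|d\|_{L^2}^3)$. By \eqref{coercive}, the right-hand side of \eqref{final} is at least
$$ \frac{\theta' - \theta}{2}\|d^0\|_{L^2}^2 + \frac c2\|d^1\|_{L^2}^2 - o(\|d\|_{L^2}^2). $$
This is eventually positive, a contradiction.

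Thus $N(k,s,U) \ge \tau/(2\pi)$, and $\tau$ is arbitrary.
\end{proof}

\begin{corollary}\label{cor:main}
Let $k, s \ge 2$. Then:
\begin{enumerate}
\item $N(2,2) = 1$,
\item $N(k,2) = 2$ for $k \ge 3$, and $N(2,3) = 2$,
\item $2 < N(2,4) < \infty$,
\item in all other cases $N(k,s,U) = \infty$ for every $U$ with $C^\infty$-smooth boundary.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Th.~\ref{th:step2}--\ref{th:unbounded}. In item 4, note that a smooth boundary has positive curvature at a point farthest from the origin.
\end{proof}

The exact value of $N(2,4)$ remains open. It is also natural to ask for a condition on the Lie algebra of a non-free Carnot group that is equivalent to a uniform bound on the number of periods.

\end{document}
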